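# Does Muon Learn How Frequent Its Facts Are? Detailed Balance and Late-Phase Scaling Laws in Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In softmax associative memory, Muon learns frequent and rare facts at almost the same speed, as if it could not see their frequencies. We ask whether it ever learns them, and show that it learns them exactly. In the noiseless model, for arbitrary frequencies and initialization and small enough steps, Muon's errors converge to *detailed balance*: answering query $j$ with answer $i$ becomes as common as the reverse mistake. On a query that mixes two facts, the memory then returns the Bayes odds. The equalization of sub-task losses is therefore temporary, and we compute what replaces it. For two large groups with frequency ratio $\rho$, the limiting loss ratio is $\Theta(\rho^{1/\sqrt2})$. For a few facts that are $\rho$ times as frequent as a flat tail, the relative loss is $((1+3\rho)/4)^{2/3}/\rho$. Under a power-law spectrum, at least the cube root of gradient descent's disparity returns, up to logarithms. Small weight decay gives a square-root law for every spectrum. The mechanism is that Muon descends a convex measure of the asymmetry of its own errors.

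## 1. Introduction

Muon (Jordan et al., 2024) replaces the gradient of a weight matrix by its matrix sign. A leading explanation for its success is that this operation removes the effect of data frequency.

Li et al. (2026) make this precise for a linear associative memory with $M$ frequency groups of $C$ facts each. Under gradient descent (GD), the loss of a fact is inversely proportional to its frequency. Under Muon, all sub-task losses agree as $C\to\infty$ at any fixed time. Muon thus imitates TRA-SignGD, an idealized sign method whose iterates do not depend on the frequencies at all.

Their argument writes the update as the identity plus a small remainder. This remainder is the only part of the update that depends on the frequencies, and it is added at every step. We ask what it accumulates to:

> *Does a memory trained by Muon ever learn how frequent its facts are?*

There is a simple test. Present the sum of the embeddings of queries $i$ and $j$. A memory that knows the frequencies $p_i,p_j$ should prefer answer $j$ with odds $p_j/p_i$. A frequency-blind memory gives even odds. Our contributions are the following.

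**1. Detailed balance.** Muon passes this test exactly, for every pair of facts (Theorem 5.1). We prove that its weights, minus their linear growth, converge exponentially fast. No ties among the frequencies and no special initialization are needed.

**2. A second time scale.** With learning rate $\eta$, the facts are learned in about $\eta^{-1}\log (MC)$ steps and their frequencies in order $C/\eta$ steps. The second phase follows an autonomous flow on the groups (Proposition 5.2).

**3. Scaling laws.** We solve this flow for two frequency levels and for a flat tail. We also prove that it produces polynomially unequal losses under the power-law spectrum of Li et al. (Section 5.2).

**4. Mechanism.** The negative gradient is the Laplacian of a directed graph of errors. Muon reduces the gap between its nuclear norm and its trace, which vanishes exactly when the graph is symmetric (Section 6).

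| Optimizer | Odds on a mixed query | Loss of a fact of frequency $p$ |
|---|---|---|
| TRA-SignGD | $1$ | $p^0$ |
| Muon, $\eta t\ll C$ | $\approx1$ | $p^0$ |
| **Muon, $t\to\infty$** | $p_j/p_i$ | $p^{-1/3}$ far above a flat tail, $p^{-1}$ far below it |
| **Muon, vanishing weight decay** | $p_j/p_i$ | $p^{-1/2}$ |
| GD | $p_j/p_i$ | $p^{-1}$ |

## 2. Related Work

**Muon on imbalanced data.** Wang et al. (2025), Vasudeva et al. (2025) and Li et al. (2026) show that spectral updates balance frequent and rare components. Kim et al. (2026) study storage capacity with random embeddings. We use the model of Li et al., and their splitting into within-group contrasts and group means.

Chen et al. (2026) study mini-batch training in the same model. They find a batch-size threshold above which the margin gap between two tasks stays controlled, and observe that full-batch within-group margins grow by exactly $\eta$ per step. They also predict a square-root frequency dependence caused by sampling noise. Our laws are deterministic and concern the margins between groups, for any number of facts.

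**Implicit bias.** Fan et al. (2025) prove that spectral descent and Muon maximize the spectral-norm margin on separable data, with a gap of $\tilde O(t^{-1/2})$. In our model the max-margin direction does not depend on the frequencies. All frequency information lies in the bounded residual, which directional results do not see. Soudry et al. (2018) analyze such a residual for GD. To our knowledge, its limit has not been characterized for Muon beyond the rank-one case, where Muon is normalized GD.

**Dual dynamics and weight decay.** Reading the errors as dual variables that follow entropic mirror descent is an idea we take from the analysis of GD by Ji and Telgarsky (2021). The link between weight decay, Frank–Wolfe and a spectral-norm constraint is due to Pethick et al. (2025) and Chen, Li and Liu (2025).

## 3. Preliminaries

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. The matrix $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. The symbols $\lesssim,\asymp$ hide constants, $\tilde O,\tilde\Omega$ also hide logarithms, and $\sim$ means that the ratio tends to one.

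### 3.1 Associative memory learning

There are $K=MC$ facts in $M\ge2$ groups of size $C\ge1$. Group $a$ has mass $\tilde p_a>0$, and each fact $j$ in it has frequency $p_j=\tilde p_a/C$. Different groups may have equal mass. The case $C=1$ covers arbitrary frequencies.

The query embeddings and the answer embeddings are orthonormal bases of $\mathbb R^K$. Muon and GD are orthogonally equivariant, so we write the weight matrix $W$ in these bases. Labels are noiseless, and

$$\hat p_{i|j}=\frac{e^{W_{ij}}}{\sum_k e^{W_{kj}}},\qquad \mathcal L_j=-\log\hat p_{j|j},\qquad \mathcal L=\sum_jp_j\mathcal L_j .$$

The margins are $\Delta_{ij}=W_{jj}-W_{ij}$. On the mixed query $e_i+e_j$, the odds of answer $j$ against answer $i$ are

$$\operatorname{odds}(j:i)=\exp(\Delta_{ij}-\Delta_{ji}).$$

### 3.2 Training

Following Li et al., Muon means the momentum-free update

$$W_{t+1}=W_t-\eta_t\operatorname{msgn}(\nabla\mathcal L(W_t)),$$

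where $\operatorname{msgn}$ replaces each nonzero singular value by one. Put $\tau_t=\sum_{s<t}\eta_s$. Unless stated otherwise, $W_0=0$ and $\eta_t=\eta$.

### 3.3 Error flux and gradient structure

A *flux* on $n\ge2$ indices is a positive array $F=(F_{ij})_{i\ne j}$. Its Laplacian and total mass are

$$A(F)=\sum_{i\ne j}F_{ij}(e_j-e_i)e_j^\top,\qquad \Phi(F)=\sum_{i\ne j}F_{ij}=\operatorname{tr}A(F).$$

The *error flux* $p_j\hat p_{i|j}$ is the probability that query $j$ is asked and answer $i$ is given. Its Laplacian is $-\nabla\mathcal L$. For a matrix $V$, define

$$\xi_{ij}[V]=1-V_{jj}+V_{ij},\qquad \xi(F)=\xi[\operatorname{msgn}A(F)].$$

One Muon step increases $\Delta_{ij}$ by $\eta_t(1-\xi_{ij})$, with $\xi$ evaluated at the error flux. Thus $\xi$ measures how far each margin falls short of unit speed.

## 4. Warmup: The Frequency-Blind Phase

We first record the behavior of the two baselines and of Muon at early times. All three statements follow from the computations of Li et al.

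**Proposition 4.1.** *For all $i\ne j$:*

1. *Under GD, $p_j\hat p_{i|j}\sim1/(\eta Kt)$, and $\operatorname{odds}(j:i)\to p_j/p_i$.*
2. *Under TRA-SignGD, which takes the entrywise sign in the task basis, $\operatorname{odds}(j:i)=1$ at all times.*
3. *Under Muon, $|\Delta_{ij}-\eta t|\le3\eta t/C$, so $|\log\operatorname{odds}(j:i)|\le6\eta t/C$.*

The proof is in Appendix B.1. For $\eta t\ll C$, Muon behaves like TRA-SignGD. We show next that it eventually agrees with GD about the odds, although it distributes its errors differently.

## 5. Analysis of the Late Phase and Scaling Laws

### 5.1 Training dynamics

**Theorem 5.1 (Detailed balance).** *Let $W_0$ be invariant under permuting the facts within each group; this is no restriction if $C=1$. Suppose $0<\eta_t\le C/(20M^2)$ and $\tau_t\to\infty$. Then there are a matrix $W^*$, a constant $c>0$ and a symmetric flux $F^*$ such that*

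$$W_t=\tau_t\Pi+W^*+O(e^{-c\tau_t}),\qquad e^{\tau_t}p_j\hat p_{i|j}\to F^*_{ij}=F^*_{ji}.$$

*Consequently, for all $i\ne j$,*

$$\operatorname{odds}(j:i)\to\frac{p_j}{p_i},\qquad \mathcal L_j\sim\frac{e^{-\tau_t}}{p_j}\sum_{k\ne j}F^*_{kj}.$$

*If $W_0=0$, then $F^*_{ij}\ge\sqrt{p_ip_j}$.*

Appendix B.2 gives the proof. The theorem covers the choice $\eta=1$ of Li et al. once $C\ge20M^2$. Applied with $C=1$ from a late iterate, it also covers every nonsummable schedule tending to zero.

The entire frequency vector can be read from the trained weights. On a mixed query, answer $j$ receives limiting probability $p_j/(p_i+p_j)$, although no mixed query occurs in training. With a constant step, the theorem also gives a normalized margin gap of $O(1/t)$ in this model.

Symmetry alone does not determine $F^*$. For large groups it is selected by the following flow.

**Proposition 5.2 (Slow flow).** *The flow on fluxes over the $M$ groups,*

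$$\frac{df_{ab}}{du}=f_{ab}\,\xi_{ab}(f),\qquad f_{ab}(0)=\tilde p_b,\tag{1}$$

*converges to a symmetric flux $f^*$ with $f^*_{ab}\ge\sqrt{\tilde p_a\tilde p_b}$. Fix $M,\tilde p,\eta$ and let $C\to\infty$. For $i$ in group $a$ and $j$ in group $b\ne a$,*

$$\tilde p_b\,e^{\eta t-\Delta_{ij}(t)}\Big|_{t=\lfloor Cu/\eta\rfloor}\to f_{ab}(u),\qquad CF^*_{ij}\to f^*_{ab}.$$

See Appendix B.3. We can now define the late loss of a fact $j$ in group $b$, and the late total loss:

$$\ell_b=\lim_{C\to\infty}\lim_{t\to\infty}\frac{\mathcal L_j(W_t)}{Ke^{-\eta t}}=\frac1M\Big(1+\sum_{a\ne b}\frac{f^*_{ab}}{\tilde p_b}\Big),\qquad \ell=\sum_b\tilde p_b\ell_b=\frac{1+\Phi(f^*)}M .$$

The frequency-blind picture predicts $\ell_b=1$ for all $b$.

### 5.2 Scaling laws

Rescaling the initial condition of (1) rescales its solution, so the next two theorems use relative frequencies. For $q\in[0,1]$, set

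$$\Psi_q(\rho)=\exp\int_1^\rho\frac{r+\sqrt{qr^2+1-q}}{r+1+2\sqrt{qr^2+1-q}}\,\frac{dr}r .$$

**Theorem 5.3 (Two levels).** *Suppose a fraction $q\in(0,1)$ of the groups have relative frequency $1$ and the others have relative frequency $\rho$. Then $f^*_{ab}=\Psi_q(\rho)$ for groups at different levels. For $\rho\ge1$, with absolute constants,*

$$\Psi_q(\rho)\asymp\rho^{\theta},\qquad \theta=\frac{1+\sqrt q}{1+2\sqrt q}\in\Big(\frac23,1\Big).$$

*In particular, for $M=2$ we have $\ell_{\rm rare}/\ell_{\rm frequent}\asymp\rho^{1/\sqrt2}$.*

The proof is in Appendix C.1. The limits $C\to\infty$ and $t\to\infty$ therefore do not commute. For two groups, one order gives loss ratio $1$ and the other gives $\Theta(\rho^{0.707\ldots})$. The ratio under GD is $\rho$.

We next consider a long tail, in which most facts share one frequency and a small fraction have frequencies of their own.

**Theorem 5.4 (Cube-root law).** *Fix $\kappa\ge1$. Let a set $\mathcal E$ of $m\ge1$ groups have arbitrary relative frequencies $\rho_a\in[1/\kappa,\kappa]$. Let all other groups, called the tail, have relative frequency $1$. As $m/M\to0$, we have $\ell_{\rm tail}\to1$ and*

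$$\frac1m\sum_{a\in\mathcal E}\left(\Big|f^*_{a,\rm tail}-\Big(\frac{1+3\rho_a}4\Big)^{2/3}\Big|+\Big|\ell_a-\frac1{\rho_a}\Big(\frac{1+3\rho_a}4\Big)^{2/3}\Big|\right)\to0,$$

*uniformly in the $\rho_a$.*

The proof is in Appendix C.2. The limiting loss is of order $\rho^{-1/3}$ for very frequent facts. For very rare facts it is of order $\rho^{-1}$, as under GD.

Muon also acquires a bias toward popular answers. A tail query gives a wrong answer of large relative frequency $\rho$ about $\rho^{2/3}$ times as often as a wrong tail answer. Under GD, all wrong answers to a query are equally likely.

**Theorem 5.5 (Power-law spectrum).** *Let $\tilde p_a\propto a^{-\beta}$ with $\beta>1$ fixed. As $M\to\infty$,*

$$\ell=\tilde O\big(M^{-\min(\beta-1,1)/3}\big),\qquad \ell_M\ge M^{\max(\beta/2-1,0)}.$$

*Hence $\ell_M/\ell=\tilde\Omega\big(M^{(\beta-1)/3}\big)$.*

See Appendix C.3. Under GD, the ratio of the rarest fact's loss to the total loss tends to $1/(M\tilde p_M)\asymp M^{\beta-1}$. At least the cube root of this disparity reappears under Muon. The total loss also falls polynomially below the frequency-blind prediction $Ke^{-\eta t}$.

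### 5.3 Weight decay and a lone rare fact

With decoupled weight decay, the update is $W_{t+1}=(1-\lambda\eta_t)W_t-\eta_t\operatorname{msgn}(\nabla\mathcal L(W_t))$. In this case the limit is explicit for every spectrum.

**Theorem 5.6 (Square-root law).** *Fix any positive frequencies. For each $\lambda>0$, use steps with $0<\lambda\eta_t\le1$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Then, for all $i\ne j$,*

$$\lim_{\lambda\to0}\limsup_{t\to\infty}\Big|e^{1/\lambda}p_j\hat p_{i|j}-\sqrt{p_ip_j}\Big|=0 .$$

So $\mathcal L_j$ is asymptotically $e^{-1/\lambda}\sum_{i\ne j}\sqrt{p_i/p_j}$. Weight decay attains the lower bound of Theorem 5.1. Plain Muon exceeds that bound by a factor of order $\rho^{\theta-1/2}$ in Theorem 5.3.

The late phase need not be late. If the rare facts are few, the disparity appears within $O(\log K)$ steps.

**Proposition 5.7 (A lone rare fact).** *Let $\eta=1$. Suppose $K-1$ facts are equally frequent and one is rarer by a factor $\rho=K^\gamma$, with $\gamma>1/2$ fixed. Then, as $K\to\infty$,*

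$$\mathcal L_{\rm rare}/\mathcal L_{\rm common}\asymp\rho\sqrt K\qquad\text{uniformly for }\ \log(\rho K^{3/2})\le t\le\sqrt K .$$

This exceeds the limiting ratio $\rho$ of GD by a factor $\sqrt K$. Both results are proved in Appendix D.

## 6. Unveiling Muon via a Symmetrization View

Define the *asymmetry* of a flux by

$$\delta(F)=\|A(F)\|_*-\operatorname{tr}A(F)=\max_{\|V\|\le1}\ -\langle F,\xi[V]\rangle=-\langle F,\xi(F)\rangle.\tag{2}$$

The equalities follow from $\langle A(F),V\rangle=\Phi(F)-\langle F,\xi[V]\rangle$ and the duality of the nuclear and spectral norms. The same formula defines $\delta$ on nonnegative arrays. It is nonnegative, convex and subadditive, and it vanishes on symmetric arrays, whose Laplacians are positive semidefinite.

**Lemma 6.1.** *Let $F$ be a flux on $n$ indices, with $A=A(F)$, $\xi=\xi(F)$ and $\delta=\delta(F)$.*

1. *The map $F\mapsto\operatorname{msgn}A(F)$ is smooth and scale invariant. If $F$ is symmetric, then $\operatorname{msgn}A=\Pi$ and $\xi=0$.*
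2. *$|1-\xi_{ij}|\le\sqrt2$ and $\xi_{ij}+\xi_{ji}\ge0$.*
3. *$\|A-A^\top\|_F^2\le8\|A\|\,\delta$.*
4. *$\sum_{i\ne j}F_{ij}\xi_{ij}^2\le10n^2\delta$.*

The proof is in Appendix A.1. By (2) and smoothness, $\nabla\delta=-\xi$. Thus (1) is the entropic mirror flow of $\delta$, and along it

$$\dot\Phi=-\delta,\qquad \frac d{du}(f_{ab}f_{ba})\ge0,\qquad \dot\delta=-\sum_{a\ne b}f_{ab}\xi_{ab}^2.\tag{3}$$

**Proof sketch of Theorem 5.1.** Pair each error with its reverse. By (3), the sum of the arithmetic means of the pairs decreases, while every geometric mean increases. Part 3 of the lemma forces the two to meet exponentially fast, and they can meet only at a symmetric flux. Part 4 carries this argument to discrete time, with a step-size condition that does not depend on the frequencies.

**Why a cube root?** Consider one very frequent fact among many rare ones. Its margins gain extra speed $\sqrt{M/(M-1)}-1\approx1/(2M)$. The margins of the rare facts against it lose speed about $1/M$. The two fluxes therefore meet after the larger has covered one third of the logarithmic gap.

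## 7. Conclusions and Limitations

Muon learns the facts first and their frequencies afterwards. In the limit it reproduces the Bayes odds for every pair of facts, and its sub-task losses depend polynomially on the frequencies in the regimes above.

**Scope of the model.** We assume orthonormal embeddings, noiseless labels, the exact matrix sign and no momentum. We report no experiments. For large $C$, the late phase occurs at exponentially small training loss, although the odds change by order one.

**What is not sharp.** Theorem 5.5 gives bounds, and the exact exponents for a power-law spectrum without weight decay remain open. We also do not know whether the factor $M^2$ in the step-size condition is needed.

## Appendix A. Supporting Propositions

### A.1 Proof of Lemma 6.1

**Part 1.** We have $(A^\top x)_j=\sum_{i\ne j}F_{ij}(x_j-x_i)$. Looking at a largest coordinate shows that $A^\top x=0$ only for constant $x$. So $A$ has rank $n-1$ and range $\mathbf 1^\perp$. The matrix sign is scale invariant, and smooth on matrices of fixed rank. For symmetric $F$, the matrix $A$ is positive semidefinite with kernel $\mathbb R\mathbf 1$, so $\operatorname{msgn}A=\Pi$. Finally, $\xi[\Pi]=0$.

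**Part 2.** Let $U=\operatorname{msgn}A$. Both claims follow from $\|U\|\le1$ and

$$1-\xi_{ij}=(e_j-e_i)^\top Ue_j,\qquad \xi_{ij}+\xi_{ji}=2-(e_j-e_i)^\top U(e_j-e_i).$$

**Part 3.** Write $A=PO$, with $P=(AA^\top)^{1/2}$ and $O$ orthogonal. Then $P\mathbf 1=0$, and the columns of $O-U$ are multiples of $\mathbf 1$. Set $N=I-O$ and $\Gamma=NN^\top=2I-O-O^\top$. We obtain

$$\xi_{ij}=(e_j-e_i)^\top Ne_j,\qquad \operatorname{tr}(P\Gamma)=2\delta.$$

Since $A-A^\top=N^\top P-PN$,

$$\|A-A^\top\|_F^2\le4\|PN\|_F^2\le4\|A\|\operatorname{tr}(P\Gamma)=8\|A\|\delta.$$

**Part 4.** Let $b=A\mathbf 1$, and let

$$S=\sum_{i\ne j}F_{ij}(e_j-e_i)(e_j-e_i)^\top=A+A^\top-\operatorname{diag}(b).$$

We first show that $P\preceq\frac n2S$. Fix $x$ and $j$, and put $T=\{k:x_k\ge x_j\}$. Then

$$(A^\top x)_j\le\sum_{k\in T,\,i\notin T}(F_{ik}+F_{ki})(x_k-x_i)=\sum_{k\in T}(Sx)_k\le\tfrac12\|Sx\|_1,$$

because the coordinates of $Sx$ sum to zero. Applying this also to $-x$ gives $\|A^\top x\|\le\frac n2\|Sx\|$. Thus $P^2\preceq(\frac n2S)^2$, and operator monotonicity of the square root gives the claim.

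The sum in Part 4 is at most

$$Y=\sum_{i\ne j}F_{ij}\|N^\top(e_j-e_i)\|^2=\operatorname{tr}(S\Gamma)=2\operatorname{tr}(A\Gamma)-\langle b,d\rangle,$$

where $d$ is the diagonal of $\Gamma$. Since $O$ commutes with $\Gamma$ and $(O+O^\top)/2=I-\Gamma/2$,

$$\operatorname{tr}(A\Gamma)=\operatorname{tr}\big(P(\Gamma-\Gamma^2/2)\big)\le2\delta.$$

Next, $d_j-d_i=\langle N^\top(e_j-e_i),N^\top(e_j+e_i)\rangle$ and $\|N\|\le2$, so $d^\top Sd\le8Y$. As $b=-PN\mathbf 1$, Cauchy–Schwarz gives

$$\langle b,d\rangle^2\le(\mathbf 1^\top N^\top PN\mathbf 1)(d^\top Pd)\le2n\delta\cdot\frac n2\cdot8Y.$$

Therefore $Y\le4\delta+\sqrt{8n^2\delta Y}\le4\delta+Y/2+4n^2\delta$. This gives $Y\le8(n^2+1)\delta\le10n^2\delta$. ∎

### A.2 Fluxes with group symmetry

**Lemma A.1.** *Partition the indices into classes, and let the flux $F$ be invariant under permutations within classes. Then $\xi_{ij}(F)=0$ when $i,j$ lie in the same class.*

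1. *Suppose there are $M$ classes of size $C$, with flux $f_{ab}$ between classes. Then $\xi_{ij}(F)=\xi_{ab}(f)/C$ between classes, and $\sum F_{ij}\xi_{ij}(F)^2\le10M^2\delta(F)/C$.*
2. *Suppose there are two classes, of sizes $n_1,n_2$. Let $f_b$ and $\xi_b$ be the values of $F_{ij}$ and $\xi_{ij}$ for $j$ in class $b$ and $i$ in the other class. With $q=n_2/(n_1+n_2)$ and $R^2=qf_1^2+(1-q)f_2^2$,*

$$\xi_b=\frac1{n_b}\Big(1-\frac{f_b}R\Big),\qquad (R+f_1)\xi_1+(R+f_2)\xi_2=0.\tag{4}$$

*Proof.* We use the splitting of Li et al. On vectors supported in one class and summing to zero, $A$ and $A^\top$ act as the same positive scalar. So $\operatorname{msgn}A$ is the identity on these vectors, and it preserves the span of the class indicators $\mathbf 1_a$. This gives the first claim.

In case 1, $A(F)$ has matrix $CA(f)$ in the basis $\mathbf 1_a/\sqrt C$. Let $\bar U=\operatorname{msgn}A(f)$. Then $U_{jj}=1-1/C+\bar U_{bb}/C$ and $U_{ij}=\bar U_{ab}/C$, which gives the formula for $\xi$. It follows that $\delta(F)=C\delta(f)$ and $\sum F\xi(F)^2=\sum f\xi(f)^2$. Now apply Lemma 6.1(4).

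In case 2, put

$$w=\frac{\mathbf 1_1}{n_1}-\frac{\mathbf 1_2}{n_2},\qquad z=\frac{f_1\mathbf 1_1}{n_1}-\frac{f_2\mathbf 1_2}{n_2}.\tag{5}$$

On the span of the indicators, $A=n_1n_2\,wz^\top$, whose matrix sign is $wz^\top/(\|w\|\|z\|)$. Also $\|z\|=R\|w\|$. For $j$ in class $b$ and $i$ in the other class, we get $U_{jj}-U_{ij}=1-1/n_b+f_b/(n_bR)$. This is the first formula in (4). The left side of the second equals $(R^2\|w\|^2-\|z\|^2)/R=0$. ∎

## Appendix B. Proofs for the Training Dynamics

Muon preserves invariance under permutations within groups. Lemmas 6.1(2) and A.1(1) therefore give $|\xi_{ij}|\le3/C$ along the trajectories considered here.

### B.1 Proof of Proposition 4.1

Under GD, all margins of query $j$ share a value $\Delta_t$, and

$$\Delta_{t+1}=\Delta_t+\frac{\eta p_jK}{e^{\Delta_t}+K-1}.$$

Hence $\Delta_t\to\infty$ and $e^{\Delta_{t+1}}-e^{\Delta_t}\to\eta p_jK$, which proves part 1. Under TRA-SignGD, $W_t=\eta t(2I-\mathbf 1\mathbf 1^\top)$, which proves part 2. Part 3 follows by summing $|\xi_{ij}|\le3/C$. ∎

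### B.2 Proof of Theorem 5.1

Let $Z_j=1/\hat p_{j|j}$ and $\varepsilon_t=\max_j(1-\hat p_{j|j})$. Define

$$F_{ij}(t)=e^{\tau_t}p_j\hat p_{i|j},\qquad G_{ij}(t)=Z_jF_{ij}(t)=p_je^{\tau_t-\Delta_{ij}}.$$

Write $\xi,\Phi_t,\delta_t$ for the quantities evaluated at $F(t)$. Then $G_{ij}(t+1)=G_{ij}(t)e^{\eta_t\xi_{ij}}$. By Lemma 6.1(2), every product $G_{ij}G_{ji}$ is nondecreasing.

**Step 1: one-step estimates.** We have $\eta_t|\xi_{ij}|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. By (2), Lemma A.1(1) and the step-size condition,

$$\sum_{i\ne j}F_{ij}e^{\eta_t\xi_{ij}}\le\Phi_t-\eta_t\delta_t/2.\tag{6}$$

Put

$$r_j=\frac{Z_j(t+1)}{Z_j(t)}=\hat p_{j|j}+\sum_{i\ne j}\hat p_{i|j}e^{-\eta_t(1-\xi_{ij})}.$$

Jensen's inequality gives $\log r_j\ge-\sqrt2\eta_t\varepsilon_t$. Each exponent is at most $\min(1,\sqrt2\eta_t)$, so $r_j-1\le3\eta_t\varepsilon_t$. Hence $|\log r_j|\le3\eta_t\varepsilon_t$. Since $F_{ij}(t+1)=F_{ij}(t)e^{\eta_t\xi_{ij}}/r_j$,

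$$\Phi_{t+1}\le e^{3\eta_t\varepsilon_t}(\Phi_t-\eta_t\delta_t/2).\tag{7}$$

**Step 2: compactness.** By $\log r_j\le r_j-1$ and (6),

$$\mathcal L(W_{t+1})-\mathcal L(W_t)\le-(1-e^{-\eta_t})\sum_jp_j(1-\hat p_{j|j}).$$

The steps are bounded and $\mathcal L\ge0$, so $\sum_t\eta_t\varepsilon_t<\infty$. By (7), $\Phi_t$ is bounded. Therefore $\varepsilon_t=O(e^{-\tau_t})$ and $Z_j\to1$.

The products $F_{ij}F_{ji}=G_{ij}G_{ji}/(Z_iZ_j)$ are bounded below. So all entries of $F(t)$ stay in a compact subinterval of $(0,\infty)$.

**Step 3: symmetrization.** Let

$$H_t=\Phi_t-\sum_{i\ne j}\sqrt{F_{ij}F_{ji}}=\frac12\sum_{i\ne j}\big(\sqrt{F_{ij}}-\sqrt{F_{ji}}\big)^2.$$

By compactness, $H_t\asymp\|A-A^\top\|_F^2$ for $A=A(F(t))$. Lemma 6.1(3) gives $\delta_t\ge4cH_t$ for some $c\in(0,1/2)$. In one step, each geometric mean is multiplied by at least $e^{-3\eta_t\varepsilon_t}$. Together with (7), this yields

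$$H_{t+1}\le e^{-2c\eta_t}H_t+O(\eta_te^{-\tau_t}).$$

For bounded steps, $\sum_{s\ge t}\eta_se^{-c'\tau_s}=O(e^{-c'\tau_t})$ for each $c'>0$. Multiplying the recursion by $e^{2c\tau_{t+1}}$ and summing therefore gives $H_t=O(e^{-2c\tau_t})$.

**Step 4: the limit.** Compare $F(t)$ with its symmetrization and use Lemma 6.1(1). This gives

$$\|\operatorname{msgn}A(F(t))-\Pi\|=O(\sqrt{H_t})=O(e^{-c\tau_t}).$$

Summing the updates proves the expansion of $W_t$. Thus $G(t)$ and $F(t)$ converge to a common flux $F^*$, which is symmetric because $H_t\to0$.

The two consequences follow from

$$\operatorname{odds}(j:i)=\frac{p_jG_{ji}}{p_iG_{ij}},\qquad \mathcal L_j=\log\Big(1+e^{-\tau_t}\sum_{k\ne j}G_{kj}/p_j\Big).$$

Finally, monotonicity of the products and (7) give, for every $t$,

$$F^*_{ij}\ge\sqrt{G_{ij}(t)G_{ji}(t)},\qquad \Phi(F^*)\le\Phi(G(t))\exp\Big(3\sum_{s\ge t}\eta_s\varepsilon_s\Big).\tag{8}$$

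If $W_0=0$, then $G_{ij}(0)=p_j$, which proves the last claim. ∎

### B.3 Proof of Proposition 5.2

The flow exists for all time, since $\xi$ is smooth and bounded. By (3), its entries stay in a compact subinterval of $(0,\infty)$. As above, $\dot H\le-\delta\le-cH$ and $|\xi|=O(\sqrt H)$. So the flow converges to a symmetric $f^*$, and monotonicity of the products gives the lower bound.

For $i$ in group $a$ and $j$ in group $b\ne a$, set $g_{ab}=CG_{ij}$. Write $Z_b$ for the value of $Z_j$ on group $b$. By Lemma A.1(1) and scale invariance,

$$\log g(t+1)=\log g(t)+\frac\eta C\,\xi(\hat g(t)),\qquad \hat g_{ab}=g_{ab}Z_1/Z_b .$$

For $C\ge6$, Proposition 4.1(3) gives $\varepsilon_t\le Ke^{-\eta t/2}$ and

$$|\log(Z_1/Z_b)|\le\min\big(6\eta t/C,\ Ke^{-\eta t/2}\big).$$

Splitting at $\eta t=4\log K$ shows that the last bound tends to zero uniformly in $t$. So the recursion is an Euler scheme for (1) in logarithmic coordinates, with vanishing step and vanishing perturbation. On bounded intervals of $u$ it stays in a compact set, because $|\xi|\le3$. Gronwall's inequality gives $g(\lfloor Cu/\eta\rfloor)\to f(u)$.

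Fix $u>0$ and apply (8) at $t=\lfloor Cu/\eta\rfloor$. Its exponential factor tends to one. Within groups $G_{ij}=p_j$ at all times, so $\Phi(G)=C\Phi(g)+C-1$. Writing $g^*_{ab}=CF^*_{ij}$, we obtain

$$\liminf_{C\to\infty}g^*_{ab}\ge\sqrt{f_{ab}(u)f_{ba}(u)},\qquad \limsup_{C\to\infty}\Phi(g^*)\le\Phi(f(u)).$$

Let $u\to\infty$. Every entry of $g^*$ is asymptotically at least that of $f^*$, and their sum is asymptotically at most $\Phi(f^*)$. Hence $g^*\to f^*$. ∎

## Appendix C. Scaling Law Analysis

By uniqueness, (1) preserves invariance under permuting groups of equal frequency. By Lemma A.1, the flux between such groups is constant.

### C.1 Proof of Theorem 5.3

Apply Lemma A.1(2) with $(f_1,f_2)=(\rho,1)$ at time zero. Put $r=f_1/f_2$. The second identity in (4) becomes

$$\frac{d}{du}\log f_2=-\frac{R+f_1}{2R+f_1+f_2}\,\frac d{du}\log r .$$

Since $R/f_2=\sqrt{qr^2+1-q}$, the quantity $f_2\Psi_q(r)$ is conserved. In the limit $r=1$, so the limiting flux is $\Psi_q(\rho)$.

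For $r\ge1$ we have $0\le\sqrt{qr^2+1-q}-r\sqrt q\le1$. The fraction in the definition of $\Psi_q$ is therefore $\theta+O(1/r)$, uniformly in $q$. Integrating gives $\log\Psi_q(\rho)=\theta\log\rho+O(1)$.

For $M=2$, we have $q=1/2$ and $\theta=1/\sqrt2$. The loss ratio is $(1+\Psi_q)/(1+\Psi_q/\rho)\asymp\rho^{1/\sqrt2}$. ∎

### C.2 Proof of Theorem 5.4

Let $n=M-m\ge m$. Constants depend only on $\kappa$. We compare $f$, in relative entropy, with $m$ independent two-level flows.

**Step 1: the comparison flux.** For $a\in\mathcal E$, call the pairs joining $a$ to the tail the *star* of $a$. On this star, let $h(u)$ be the two-level flow with $(n_1,n_2)=(1,n)$, started from $(\rho_a,1)$. On all other pairs let $h=1$. Put $\zeta=\dot h/h$.

On each star, $R$ lies between $f_1$ and $f_2$. By (4), these two values move toward each other and stay in $[1/\kappa,\kappa]$. Since $q\ge1/2$, we have $|\xi_2|\asymp|\log(f_1/f_2)|/n$, and (4) gives $|\xi_1|\asymp|\xi_2|$. Hence, entrywise,

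$$|\zeta|\lesssim1/n,\qquad |h(u)-h^*|\lesssim e^{-cu/n}.$$

Here $h^*$ is symmetric and equals $\Psi_{n/(n+1)}(\rho_a)$ on the star of $a$.

Split $h$ into a symmetric part on $\mathcal E\times\mathcal E$ and the $m$ stars, giving each star a share $1/m$ of the flux within the tail. Subadditivity, (2) and Lemma A.1 give

$$\delta(h)\le-\langle h,\zeta\rangle.\tag{9}$$

**Step 2: one matrix nearly realizes $\zeta$.** Let $y=\mathbf 1_{\rm tail}/\sqrt n$. For the star of $a$, the vectors in (5) are $w=e_a-y/\sqrt n$ and $z=f_1e_a-f_2y/\sqrt n$. Let $O_a$ be the rotation of the plane spanned by $e_a,y$ that sends $z/\|z\|$ to $w/\|w\|$. Its angle is $\vartheta_a=O(n^{-1/2})$.

On the $n+1$ indices of the star, $O_a$ differs from the two-level matrix sign only by columns that are constant. So $\xi[O_a]=\zeta$ on that star.

Let $V$ be the product of the $O_a$ in any order. Only the factor $O_a$ involves $e_a$, so:

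- $V_{aa}=\cos\vartheta_a$, and $V_{ba}=O(1/n)$ for distinct $a,b\in\mathcal E$.
- The entries $y^\top Ve_a$ and $e_a^\top Vy$ equal those of $O_a$ times a product of cosines, which is $1-O(m/n)$.
- $y^\top Vy=1-O(m/n)$, and $V$ fixes the vectors supported on the tail that sum to zero.

It follows that $\xi[V]-\zeta$ is zero within the tail, $O(m/n^2)$ on the stars, and $O(1/n)$ on $\mathcal E\times\mathcal E$.

**Step 3: relative entropy.** Put $k(x,x')=x\log(x/x')-x+x'$ and $D=\sum_{a\ne b}k(h_{ab},f_{ab})$. Differentiation gives

$$\dot D=\sum_{a\ne b}\zeta_{ab}\,k(h_{ab},f_{ab})+\langle h,\zeta-\xi(f)\rangle+\langle f,\xi(f)-\zeta\rangle.$$

The first term is $O(D/n)$. By (2) and (9), the second is at most $\langle h,\zeta\rangle+\delta(h)\le0$. By (2), the third is at most $\langle f,\xi[V]-\zeta\rangle$. Using $x'\le2k(x,x')+2x$ and Step 2, we obtain

$$\dot D\lesssim(D+m^2)/n.$$

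Since $D(0)\lesssim m^2$, we get $D(n\sigma)\lesssim m^2e^{O(\sigma)}$ for all $\sigma\ge0$.

**Step 4: infinite time.** Let $D^*(u)=\sum k(h^*_{ab},f_{ab}(u))$. As $h^*$ is symmetric,

$$\dot D^*=\langle f-h^*,\xi(f)\rangle\le-\delta(f)+\delta(h^*)\le0.$$

For $x,\bar x\in[1/\kappa,\kappa]$, we have $|\log x'|\lesssim1+k(x,x')$, and hence $k(\bar x,x')\lesssim k(x,x')+|x-\bar x|$. The fluxes $h$ and $h^*$ differ only on the $2mn$ star entries. Therefore

$$\frac{D^*(\infty)}{mn}\le\frac{D^*(n\sigma)}{mn}\lesssim\frac mn e^{O(\sigma)}+e^{-c\sigma}.$$

Let $m/n\to0$ and then $\sigma\to\infty$. This shows that $D^*(\infty)=o(mn)$.

Since $k(x,x')\ge(\sqrt x-\sqrt{x'})^2$, we have $|x-x'|\le k+2\sqrt{xk}$. By Cauchy–Schwarz, the sum of $|f^*-h^*|$ over the $O(mn)$ pairs that meet $\mathcal E$ is $o(mn)$.

Finally, $\Psi_{n/(n+1)}\to\Psi_1$ uniformly on $[1/\kappa,\kappa]$, and

$$\Psi_1(\rho)=\exp\int_1^\rho\frac{2\,dr}{3r+1}=\Big(\frac{1+3\rho}4\Big)^{2/3}.$$

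Substituting into the formula for $\ell_b$ proves the theorem. ∎

### C.3 Proof of Theorem 5.5

The bound $f^*_{ab}\ge\sqrt{\tilde p_a\tilde p_b}$ gives

$$\ell_M\ge\frac1M\sum_{a=1}^M(M/a)^{\beta/2}\ge\max(1,M^{\beta/2-1}).$$

It remains to bound $\Phi(f^*)$. Let $\mu=\delta/\Phi$ be the decay rate of $\Phi$, and regard $f/\Phi$ as a probability distribution on pairs. The mean of $\xi$ is $-\mu$, so (3) gives

$$\dot\mu=-\operatorname{Var}(\xi).$$

At time zero, $\Phi=M-1$ and column $b$ of $A$ has norm $\tilde p_b\sqrt{M(M-1)}$. The nuclear norm is at most the sum of the column norms. So, at all times,

$$\mu\le\mu_0:=\sqrt{M/(M-1)}-1.$$

**Step 1: a test matrix.** Fix $1\le m<M$, and define a truncated Helmert matrix by

$$Ve_b=\begin{cases}\sqrt{\dfrac k{k-1}}\Big(e_b-\dfrac{\mathbf 1_{\ge b}}k\Big),\quad k=M-b+1,& b\le m,\\[2ex] e_b-\dfrac{\mathbf 1_{>m}}{M-m},& b>m.\end{cases}$$

The first $m$ columns are orthonormal and orthogonal to the remaining ones, which form an orthogonal projection. Thus $\|V\|\le1$.

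Call a pair $(a,b)$ *downhill* if $b\le m$ and $a>b$. On downhill pairs, $\xi_{ab}[V]=1-\sqrt{k/(k-1)}\le-\mu_0$. On the other pairs, $\xi_{ab}[V]$ equals $1-\sqrt{1-1/k}$, $0$ or $1/(M-m)$, and so is at most $1/(M-m)$.

Let $\epsilon(u)\in(0,1)$ be the probability of the pairs that are not downhill, and set $B=\mu_0+1/(M-m)$. By (2),

$$\mu\ge\mu_0-B\epsilon.\tag{10}$$

**Step 2: growth of $\epsilon$.** The derivative $\dot\epsilon$ is the covariance of $\xi$ with the indicator of the non-downhill pairs. Hence $\dot\epsilon^2\le\epsilon\operatorname{Var}(\xi)=-\epsilon\dot\mu$.

Put $\alpha=\dot\epsilon/\epsilon$ and $v=(\mu_0-\mu)/(B\epsilon)\in[0,1]$. Then $\dot v\ge\alpha^2/B-v\alpha$, and

$$\frac d{du}(\log\epsilon-v)\le(1+v)\alpha-\frac{\alpha^2}B\le\frac{B(1+v)^2}4\le B.$$

Therefore $\epsilon(u)\le\epsilon(0)e^{1+Bu}$.

**Step 3: decay of $\Phi$.** Integrate $\dot\Phi=-\mu\Phi$ up to $u=B^{-1}\log(1/\epsilon(0))$, using (10) and Step 2. As $\Phi$ is nonincreasing afterwards,

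$$\Phi(f^*)\le e^e(M-1)\,\epsilon(0)^{\mu_0/B}.$$

Since $\mu_0\ge1/(2M)$, the exponent is at least $(M-m)/(3M-m)\ge(1-m/M)/3$.

So far the frequencies were arbitrary. For the power law, take $m=\lfloor M/\log M\rfloor$. Then

$$\epsilon(0)=\sum_{b\le m}\frac{b-1}{M-1}\tilde p_b+\sum_{b>m}\tilde p_b=\tilde O\big(M^{-\min(\beta-1,1)}\big).$$

The exponent is at least $1/3-O(1/\log M)$, which proves the bound on $\ell=(1+\Phi(f^*))/M$. The bound on $\ell_M/\ell$ follows, since $1/3+\beta/2-1\ge(\beta-1)/3$ for $\beta\ge2$. ∎

## Appendix D. Weight Decay and a Lone Rare Fact

### D.1 Proof of Theorem 5.6

Let $\Lambda=1/\lambda$. The update is a Frank–Wolfe step of size $\lambda\eta_t$ on the ball $\|W\|\le\Lambda$. Since $\mathcal L$ is convex and smooth, its optimality gap on the ball satisfies

$$E_{t+1}\le(1-\lambda\eta_t)E_t+O(\eta_t^2).$$

So $E_t\to0$, and every limit point is a constrained minimizer. It suffices to prove the claim for an arbitrary choice of minimizers as $\Lambda\to\infty$.

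The matrix $X_{ij}=\frac12\log(p_i/p_j)$ is antisymmetric. Hence $\Lambda\exp(X/\Lambda)=\Lambda I+X+O(1/\Lambda)$ lies in the ball. Evaluating the loss there shows that a minimizer satisfies

$$e^\Lambda\mathcal L\le\sum_{i\ne j}\sqrt{p_ip_j}+o(1).$$

In particular $Z_j\to1$ for all $j$. With $G_{ij}=p_je^{\Lambda-\Delta_{ij}}$, it follows that $\sum G_{ij}\le\sum\sqrt{p_ip_j}+o(1)$.

On the other hand, $\Delta_{ij}+\Delta_{ji}=(e_i-e_j)^\top W(e_i-e_j)\le2\Lambda$, so $G_{ij}G_{ji}\ge p_ip_j$. Both terms on the right of

$$G_{ij}+G_{ji}-2\sqrt{p_ip_j}=\big(\sqrt{G_{ij}}-\sqrt{G_{ji}}\big)^2+2\big(\sqrt{G_{ij}G_{ji}}-\sqrt{p_ip_j}\big)$$

are therefore nonnegative, and their sum over all pairs tends to zero. Thus $e^\Lambda p_j\hat p_{i|j}=G_{ij}/Z_j\to\sqrt{p_ip_j}$. ∎

### D.2 Proof of Proposition 5.7

Apply Lemma A.1(2) to the error flux, with $n_1=K-1$, $n_2=1$ and $q=1/K$. Throughout, $t\le\sqrt K$. Since $f_1/R\le\sqrt K$, we have $|\xi_1|=O(K^{-1/2})$. So every margin of a common fact is $t+O(1)$.

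Let $\Delta_t$ be the margin of the rare fact. Put $x_t=\sqrt Kf_2/f_1$ and $t_*=\log(\rho\sqrt K)$. By (4) and the definition of the softmax,

$$\Delta_{t+1}-\Delta_t=\frac{x_t}{\sqrt{1+(1-1/K)x_t^2}},\qquad x_t\asymp e^{-t_*}(K+e^t)\frac K{K+e^{\Delta_t}}.$$

The increments are positive and at most $\min(x_t,1+O(1/K))$. Up to time $\lceil t_*\rceil$ they sum to $O(Kt_*e^{-t_*}+1)=O(1)$, because $\gamma>1/2$. Hence $\Delta_t\le t-t_*+O(1)$ for $t\ge t_*$.

This upper bound implies $x_t\gtrsim\min(e^{t-t_*},K)$ for $t\ge t_*$, so the sum of $x_t^{-2}$ over these times is $O(1)$. Each increment is at least $1-1/(2x_t^2)$. Therefore $\Delta_t=t-t_*+O(1)$.

For $t\ge t_*+\log K$, we conclude that $\mathcal L_{\rm rare}\asymp Ke^{t_*-t}$ and $\mathcal L_{\rm common}\asymp Ke^{-t}$. Their ratio is of order $e^{t_*}=\rho\sqrt K$. ∎
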